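\documentclass[final,3p,times]{elsarticle}
\usepackage{amsfonts}
\usepackage{amsmath}

\begin{document}
\begin{frontmatter}
\title{A Short Proof of the Hardness of Shelflisting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yang and Dimitrov showed that arranging products on a shelf for maximum
profit is NP-hard when consumers apply successive choice, even if all of them
scan the shelf in the same direction and have top cycles of size at most four.
We give a short proof of this theorem. It uses one type of buyer, the two
profit values $1$ and $2$, and no enumeration of lists. The same source
problem, maximum acyclic subgraph, also yields their two hardness results for
shelves that are scanned from both ends.\medskip \newline
\textit{JEL} Classification Number: D01; D11; D20\newline
\textit{Keywords}: choice from lists, NP-hardness, product arrangement,
successive choice, top cycle
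\end{abstract}
\end{frontmatter}

\section{Introduction}

Two strands of literature on order-dependent decisions form the background of
this note. One of them models an individual who inspects alternatives one at a
time (cf. Simon, 1955; Rubinstein and Salant, 2006; Salant, 2011). The other
concerns committees, where successive pairwise comparison is known as the
amendment procedure. Under sincere voting, the alternatives that win for some
agenda are exactly those in the top cycle (Miller, 1977), and a suitable
agenda can be found in polynomial time (Bredereck et al., 2015). A seller has
a harder task than an agenda setter, because one ordering of his products must
serve many buyers, each of whom decides on her own.

Yang and Dimitrov (2016) formalized this task as the product arrangement
problem (\textsc{PA}), with \textsc{SE-PA} denoting the case in which everyone
scans the shelf from the left.\footnote{Numbers of their theorems and tables
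refer to the arXiv version of their paper.} Under successive choice, they solve
\textsc{SE-PA} in polynomial time when all top cycles have at most three
elements. Their main hardness result, Theorem~7, says that the problem is
NP-hard as soon as four elements are allowed. Their proof, the only earlier
one we know of, starts from a restricted version of the betweenness problem of
Opatrny (1979). A betweenness constraint can be met in two ways, and groups of
$4$ and $14$ buyers are calibrated so that both ways give the same, maximal,
profit. This is verified by tabulating the buyers' choices.

We prove the same theorem (Theorem~3 below) without any calibration. Given a
directed graph, we put its vertices on the shelf together with two further
products $d$ and $z$, and let $z$ be the only product with a high profit. Each
arc $(u,v)$ becomes a single buyer, who purchases $z$ exactly when she meets
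$d$ and $u$ before $v$, and $v$ before $z$. Maximizing profit then means
ordering the vertices so that as many arcs as possible point forward, which is
NP-hard by Karp (1972). The whole argument consists of Lemmas~1 and~2 and the
proof of Theorem~3, and Karp's result is the only one used without proof.
Table~\ref{tab_comparison} compares the two reductions. From the same graph
problem we also derive the other two hardness results of Yang and Dimitrov, in
which buyers enter from both ends (our Theorems~1 and~2).

\begin{table*}[tbp]
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
 & Yang and Dimitrov (2016) & This note \\ \hline
Source problem & restricted betweenness & maximum acyclic subgraph \\ \hline
Buyers per constraint & $4$ or $14$ & $1$ \\ \hline
Profit values & $1,31,32,33,35$ & $1,2$ \\ \hline
Verification & four tables, each covering $24$ orders & Lemmas 1 and 2 \\ \hline
\end{tabular}
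\end{center}
\caption{Two proofs that \textsc{SE-PA} is NP-hard under successive choice
with top cycles of size at most four.}
\label{tab_comparison}
\end{table*}

The ingredients of the proof have precedents. Yang and Dimitrov already place
two auxiliary products at the ends of the shelf. Our four-product tournament
also occurs in their construction, and the pattern described in Lemma~2 can be
read off the entries of their Table~3 in which $d_{2}$ is chosen. Lemma~1 is
a slightly more general form of their Lemmas~1 and~2, and its first part is
standard. Turning the arcs of a graph into larger ordering constraints by
adding auxiliary elements is a familiar device for permutation constraint
problems (cf. Gutin et al., 2010). What we add is the observation that, once
only $z$ is rewarded, one buyer alone expresses a precedence constraint, so
that betweenness need not be simulated at all.

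Section~2 recalls the model, and Section~3 states the decision problems.
Section~4 deals with satisficing consumers. Section~5 treats successive choice
and ends with the main theorem, whose proof does not depend on Section~4.

\section{Lists, tournaments, and choice rules}

We work in the model of Yang and Dimitrov (2016).\medskip

\noindent\textbf{Lists and buyers}\medskip

A \textit{list} is an ordering, from left to right, of a finite set $P$ of
products. Each buyer scans the list and purchases one product. She is
\textit{left-biased} if she starts at the left end, and \textit{right-biased}
if she starts at the right end.\medskip

\noindent\textbf{Preferences}\medskip

A buyer's preference is a \textit{tournament} $\succ$ on $P$: for any two
distinct products $p$ and $q$, exactly one of $p\succ q$ and $q\succ p$ holds.
We read $p\succ q$ as ``$p$ beats $q$''. A transitive preference is called
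\textit{linear}. The \textit{top cycle} $TC(\succ)$ is the smallest nonempty
set of products whose members beat all products outside it. Its members are
the buyer's \textit{top favorite} products.

Any product that beats a top favorite is itself a top favorite. Hence, if the
members of a set $S$ beat all products outside $S$ and can be arranged in a
cycle $p_{1}\succ p_{2}\succ \dots \succ p_{|S|}\succ p_{1}$, then
$TC(\succ)=S$.\medskip

\noindent\textbf{Choice rules}

\begin{description}
\item[\textit{Satisficing choice} $(f^{SAT})$.] The buyer has a threshold
product. She \textit{accepts} this product and all products that beat it, and
she purchases the first accepted product she meets.

\item[\textit{Successive choice} $(f^{SC})$.] The buyer keeps one product in a
\textit{register}, initially the first one she meets. Each later product is
compared with the one in the register. The winner occupies the register and
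the loser is discarded. She purchases the final occupant.
\end{description}

\section{Problem formulation and acyclic subgraphs}

For $X\in \{SAT,SC\}$, the seller faces the following problem.

\begin{description}
\item[Product Arrangement (PA-$f^{X}$)]

\item[Input] A set $P$ of products in unlimited supply, a profit $\mu(p)>0$
for each $p\in P$, a target $R$, and a finite set of buyers who use the rule
$f^{X}$. Each buyer is given by her preference, her scanning direction and,
if $X=SAT$, her threshold product.

\item[Question] Does some list make the profits of all purchases add up to at
least $R$?
\end{description}

The restriction to instances with only left-biased buyers is
\textsc{Single-Enter Product Arrangement} (SE-PA-$f^{X}$).

All our reductions start from one classical problem. Given an ordering of the
vertices of a directed graph, call an arc $(u,v)$ \textit{forward} if $u$
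precedes $v$.

\begin{description}
\item[Maximum Acyclic Subgraph]

\item[Input] A directed graph $(V,A)$ without loops, and an integer $k$.

\item[Question] Does some ordering of $V$ have at least $k$ forward arcs?
\end{description}

Karp (1972) proved that it is NP-hard to decide whether a directed graph can
be made acyclic by deleting at most $h$ arcs (\textsc{Feedback Arc Set}). This
is the question above with $k=|A|-h$, since a set of arcs is acyclic exactly
when some ordering makes all of them forward.

\section{Satisficing consumers and two entrances}

We begin with satisficers who may enter from either end. Here an arc is
represented by two buyers who walk in opposite directions.\medskip

\noindent\textbf{Theorem 1} (Yang and Dimitrov, 2016, Theorem 3)
\textit{PA-$f^{SAT}$ is NP-hard, even if all preferences are linear and all
profits are $1$ or $2$.}\medskip

\noindent\textbf{Proof.} Take an instance $(V,A,k)$ of \textsc{Maximum Acyclic
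Subgraph}. The products are the vertices, the arcs, and two new elements $d$
and $z$. Arcs have profit $2$, and all other products have profit $1$.

Each arc $e=(u,v)$ gives a right-biased buyer who accepts exactly $\{d,u,e\}$
and a left-biased buyer who accepts exactly $\{e,v,z\}$. To achieve this, give
the buyer a linear preference with her triple on top, and let her third-ranked
product be the threshold. Thus, in every list,
\begin{equation}
\text{the buyers of $e$ purchase the rightmost of $d,u,e$ and the leftmost of
$e,v,z$, respectively.}  \label{eq_pair}
\end{equation}
Put $R=3|A|+k$. This instance can be built in polynomial time.

($\Rightarrow$) Take an ordering of $V$ with at least $k$ forward arcs.
Directly after each vertex, insert the arcs that leave it. Then add $d$ at the
left end and $z$ at the right end. By (\ref{eq_pair}), every arc is purchased
by its first buyer, and every forward arc by its second buyer as well. The
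total profit is therefore at least $R$.

($\Leftarrow$) The two buyers of $e=(u,v)$ yield $4$ if both purchase $e$, and
at most $3$ otherwise. So in a list with profit at least $R$, at least $k$
arcs are purchased by both of their buyers. By (\ref{eq_pair}), such an arc
$e=(u,v)$ stands to the right of $u$ and to the left of $v$. It is thus
forward in the ordering that the list induces on $V$. \rule{2mm}{2mm}

\section{Successive choice and small top cycles}

We need two facts about successive choice: only top favorites matter, and a
product with a single victory available can be chosen only from the last
position.\medskip

\noindent\textbf{Lemma 1} \textit{Consider a buyer who applies successive
choice.}

(i) \textit{Deleting all products outside her top cycle from the list does not
change her choice.}

(ii) \textit{If she chooses $p$ from a list of at least three products, and
$p$ beats only one product of that list, then $p$ is the last product she
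meets.}\medskip

\noindent\textbf{Proof.} (i) The first top favorite she meets enters the
register. From then on the register always holds a top favorite, so products
outside the top cycle leave it unchanged.

(ii) There are at least two comparisons. A chosen product that is not met last
wins the final two, and so it beats two different products.
\rule{2mm}{2mm}\medskip

In a cycle of length three, each product beats exactly one of the others. By
Lemma~1, a buyer with such a top cycle purchases the top favorite she meets
last. This settles the case of two entrances.\medskip

\noindent\textbf{Theorem 2} (Yang and Dimitrov, 2016, Theorem 4)
\textit{PA-$f^{SC}$ is NP-hard, even if every buyer has exactly $3$ top
favorite products and all profits are $1$ or $2$.}\medskip

\noindent\textbf{Proof.} Keep the products, the profits and the target from
the proof of Theorem~1. For each arc $e=(u,v)$, take a left-biased buyer with
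top cycle $\{d,u,e\}$ and a right-biased buyer with top cycle $\{e,v,z\}$.
Then (\ref{eq_pair}) holds again, and that proof used no other property of the
buyers. \rule{2mm}{2mm}\medskip

We now come to the main theorem, in which all buyers are left-biased. For four
distinct products $u,d,z,v$, take a linear preference whose first four places
are $u,d,z,v$, in this order, and reverse the single comparison between $u$
and $v$. Call the result $\succ_{uv}$. It contains the cycle
\[
u\succ_{uv}d\succ_{uv}z\succ_{uv}v\succ_{uv}u,
\]
so its top cycle is $\{u,d,z,v\}$. Within this set, $z$ beats only $v$, and
$v$ beats only $u$.\medskip

\noindent\textbf{Lemma 2} \textit{Under successive choice, a left-biased buyer
with preference $\succ_{uv}$ purchases $z$ if and only if both $d$ and $u$
precede $v$, and $v$ precedes $z$.}\medskip

\noindent\textbf{Proof.} By Lemma~1(i), we may assume that the list consists
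of these four products. If they are ordered as stated, then $u$ beats $d$,
next $v$ beats $u$, and finally $z$ beats $v$. So $z$ is purchased.

Conversely, suppose that $z$ is purchased. As $z$ beats only $v$, it comes
last by Lemma~1(ii), and the product it displaces from the register is $v$.
Thus $v$ is the choice from the list of the first three products. As $v$ beats
only $u$, it comes last among these, again by Lemma~1(ii).
\rule{2mm}{2mm}\medskip

\noindent\textbf{Theorem 3} (Yang and Dimitrov, 2016, Theorem 7)
\textit{SE-PA-$f^{SC}$ is NP-hard when every buyer has at most $4$ top
favorite products. This remains true if one product has profit $2$ and all
others have profit $1$.}\medskip

\noindent\textbf{Proof.} Take an instance $(V,A,k)$ of \textsc{Maximum Acyclic
Subgraph}. The products are the vertices and two new elements $d$ and $z$. The
profit of $z$ is $2$, and every other profit is $1$.

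Each arc $(u,v)\in A$ gives one left-biased buyer, with preference
$\succ_{uv}$ and hence with four top favorites. Put $R=|A|+k$. This instance
can be built in polynomial time, and a list reaches the target exactly when at
least $k$ buyers purchase $z$.

($\Rightarrow$) Take an ordering of $V$ with at least $k$ forward arcs, and
add $d$ at the left end and $z$ at the right end. By Lemma~2, the buyer of
every forward arc purchases $z$.

($\Leftarrow$) Take a list from which at least $k$ buyers purchase $z$. By
Lemma~2, their arcs are forward in the ordering that the list induces on $V$.
\rule{2mm}{2mm}

\end{document}
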